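# Nearly Root-n Estimation of the Misclassification Rate of Linear Learning Methods under Covariate Shift and Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sugiyama and Müller estimated the squared generalization error of linear learning methods under covariate shift, and asked for a counterpart for the misclassification rate. We determine the optimal exponent for this problem when the two input densities are known and both binary labels have probability at least a fixed $\eta\in(0,1/4]$ at every input. Consider any method whose score is linear in the $n$ training labels, with any number of parameters and any known dependence on the training inputs. We show that the misclassification rate of the fitted classifier can be estimated from its own training sample with mean squared error $Wn^{-1+o(1)}$, where $W$ is the second moment of the density ratio. A worst-case lower bound matches this up to the factor $n^{o(1)}$. The proof is existential and gives no efficient algorithm. Two further examples show that requiring exact unbiasedness in realizable cases, or admitting non-linear methods, can force a mean squared error of order at least $n^{-1/2}$.

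**Keywords**

misclassification rate, covariate shift, linear learning, model selection, minimax lower bound, label noise

## 1 Introduction

Under *covariate shift*, training and test inputs have different distributions, while the conditional distribution of the output is shared [12]. Model selection then needs an error estimator that accounts for the change of distribution.

Sugiyama and Müller [14] gave such an estimator for linear learning methods and the squared loss. Up to a model-independent constant, its bias given the training inputs is zero in realizable cases. For a fixed number $p$ of parameters, the bias is $\mathcal O_p(n^{-1/2})$ in general, and under further conditions it still vanishes when $p=o(\sqrt n)$. They applied the estimator to classification as a heuristic. Their open questions included the misclassification rate, model comparison for a single realization, and non-linear methods.

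The difficulty with the misclassification rate is that thresholding destroys linearity. Near a tie, deleting one label can reverse many predictions. Cross-validation, including its importance-weighted form [13], is exposed to this effect. For histogram rules and a class of kernel rules, the classical leave-one-out bound on the mean squared error is $\mathcal O(n^{-1/2})$ [5, 6], and the majority rule attains this order (see also [11]). For a general linear method, deleting one *input* may moreover change every weight. For unrestricted methods with noiseless labels, accurate estimation can be impossible [8, 9].

In this paper, we show that with known densities and noisy labels, linearity alone gives mean squared error $Wn^{-1+o(1)}$. Up to the factor $n^{o(1)}$, this is the worst-case accuracy of importance-weighted validation on $n$ fresh examples. We assume no stability, smoothness, margin condition, or bound on $p$. Three examples mark the limits of the result: the exponent cannot be improved, exact unbiasedness cannot be added, and linearity cannot simply be dropped (Table 1).

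**Table 1:** Worst-case mean squared error for the misclassification rate, with known densities, bounded $W$, and fixed $\eta\in(0,1/4]$.

| Learning methods | Estimators | Mean squared error | Theorems |
|---|---|---|---|
| Linear | Unrestricted | $n^{-1+o(1)}$ | 4 and 7 |
| Linear | Exactly unbiased when realizable | $\Omega(n^{-1/2})$, if any exists | 8 |
| Arbitrary | Unrestricted | $\Omega(n^{-1/2})$ | 9 |

The key idea is to carry out validation in the frequency domain of the labels. We expand each prediction into oscillating functions of the label vector and group nearby frequencies. After a common phase is factored out, each group can be validated by holding out labels. The phases still depend on the held-out labels, but noise makes distant phases almost orthogonal, so the errors of the groups do not accumulate.

Section 2 sets up the problem. Section 3 constructs the estimator, Section 4 gives the lower bounds, and Section 5 discusses what remains open. The main proofs are in the appendices.

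## 2 Problem Formulation

Let $n\ge3$. The training inputs $\mathcal X=(x_1,\dots,x_n)$ are independent with density $p_x>0$ on $\mathcal D\subset\mathbb R^d$. Test inputs have density $p_t$, which may vanish on part of $\mathcal D$. We put

$$w=\frac{p_t}{p_x},\qquad W=\int w^2p_x\,dx,$$

and assume $W<\infty$. Note that $W\ge1$. We write $\langle g,h\rangle=\int ghp_x\,dx$ and $\|g\|^2=\int|g|^2p_x\,dx$.

Given the inputs, the labels $y_i\in\{-1,1\}$ are independent with means $f(x_i)$. Test labels follow the same conditional law. For $0<\eta\le1/2$, the unknown target belongs to

$$\mathcal F_\eta=\{f\text{ measurable}:\ |f(x)|\le1-2\eta\text{ for all }x\}.$$

This class contains every labeling function corrupted by independent flips of probability $\eta$.

A *linear learning method* produces a score

$$\widehat f(x)=\sum_{i=1}^nk_i(x;\mathcal X)\,y_i,\tag{1}$$

where the $k_i$ are arbitrary measurable real functions. The methods of [14] have $k=L^\top\varphi(x)$, for a learning matrix $L$ and a vector $\varphi$ of basis functions. Kernel ridge regression, minimum-norm interpolation, and nearest-neighbor voting also have the form (1), provided their tuning does not use the labels.

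The classifier is the sign of $\widehat f$, with ties decided by a fair coin. With $\operatorname{sgn}0=0$, its misclassification rate is

$$J=\tfrac12-\tfrac12\langle w\operatorname{sgn}\widehat f,\,f\rangle.\tag{2}$$

An estimator $\widehat J$ is a measurable function of $(\mathcal X,y)$. It may be designed using $p_x$, $p_t$, $\eta$, and the whole map $k$. We measure accuracy by $\mathbb E(\widehat J-J)^2$, so the estimand is the error of the classifier actually fitted. The input-dependent bias of [14] corresponds to

$$B_y=\mathbb E[\widehat J-J\mid\mathcal X],\qquad\text{which satisfies}\qquad\mathbb EB_y^2\le\mathbb E(\widehat J-J)^2.\tag{3}$$

The letter $C$ denotes universal constants whose values may change.

## 3 Misclassification Rate Estimator

This section constructs the estimator, states its accuracy, and compares it with earlier work.

### 3.1 Derivation

By a minimax argument, it suffices to handle a target $f$ drawn from a known prior on finitely many elements of $\mathcal F_\eta$, with a bound that does not depend on the prior. We fix such a prior and the inputs $\mathcal X$.

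For a *frequency* $a\in\mathbb R^n$, let $\chi_a(y)=\exp(\mathrm i\,a^\top y)$. The first lemma expands a threshold with small total coefficient, however irregular its weights are.

**Lemma 1** *Let $\Lambda=C(\eta^{-1}\log n)^2$. For every $k\in\mathbb R^n$ there is a real function $h=\sum_a\nu_a\chi_a$ on $\{-1,1\}^n$, with finitely many terms and $\sum_a|\nu_a|\le\Lambda$, such that*

$$\mathbb E\big(h(y)-\operatorname{sgn}k^\top y\big)^2\le1/n$$

*whenever the $y_i$ are independent and $|\mathbb Ey_i|\le1-2\eta$.*

As $x$ varies, only finitely many functions $y\mapsto\operatorname{sgn}\widehat f(x)$ occur. Choosing one expansion for each gives a finite set $\mathcal A$ and simple measurable functions $\nu_a$ with

$$h(x,y)=\sum_{a\in\mathcal A}\nu_a(x)\chi_a(y),\qquad\sum_a|\nu_a(x)|\le\Lambda.$$

In view of Eq. (2), the quantity to estimate is

$$T=\sum_{a\in\mathcal A}\chi_a(y)\langle w\nu_a,f\rangle.\tag{4}$$

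The coefficients depend on all training inputs, so an ordinary hold-out average is not valid. The next lemma permits arbitrary dependence on the held-out inputs.

**Lemma 2** *Let $f$ follow a prior on finitely many functions bounded by one, and observe $m\le n$ examples. There are a function $\widetilde f$, linear in the labels, and a number $\kappa\in[0,1]$, depending only on the prior and the inputs, such that*

$$\|\widetilde f\|\le\sqrt n,\qquad\mathbb E\kappa\le\frac{C\log n}{m+1}.$$

*Moreover, for every realization of the inputs and every complex $g$ with $\|g\|<\infty$,*

$$\mathbb E\big[|\langle g,\widetilde f-f\rangle|^2\mid x_1,\dots,x_m\big]\le\kappa\|g\|^2.$$

We next remove the dependence on held-out labels. Define the pseudometric

$$\rho(a,a')=\Big(\sum_i\sin^2(a_i-a_i')\Big)^{1/2},$$

and let $\mathcal B(a,r)$ denote its closed balls. Let $S$ contain each index independently with probability $s\le1/2$, and put

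$$\chi_b^S(y)=\prod_{i\in S}\cos b_i\ \prod_{i\notin S}\Big(\cos b_i+\frac{\mathrm i\,y_i\sin b_i}{1-s}\Big).$$

This function uses no label in $S$. Working factor by factor and using $(1-s)^{-2}\le1+6s$, we obtain

$$\mathbb E_S\chi_b^S=\chi_b,\qquad|\chi_b^S|^2\le\exp\big(6s\rho(b,0)^2\big).\tag{5}$$

Thus a frequency at distance $r$ from a chosen center allows a fraction of order $r^{-2}$ to be held out. We need centers that are close to their own groups and far from most other centers.

**Lemma 3** *Let $Z$ be a pseudometric space with at most $n$ points. Let $Q\ge3$, let $N\ge1$ be an integer, and put $r_j=Q^j$. There are disjoint sets $Y_1,\dots,Y_N\subset Z$ such that:*

1. *every point of $Z$ is within $2r_j$ of $Y_j$ for some $j$;*
2. *each $c\in Y_j$ has at most $n^{1/N}$ points of $Y_j$ within distance $r_{j+1}/3$.*

We take

$$\ell=\log(\eta^{-1}\log n),\qquad Q=72\sqrt{\eta^{-1}\log n},\qquad N=\Big\lceil\sqrt{(\log n)/\ell}\Big\rceil.$$

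Give $a\in\mathcal A$ the mass $M(a)=\int|\nu_a|p_t\,dx$. The total mass is at most $\Lambda$. Call $a$ *heavy* if $M(\mathcal B(a,Q))>\Lambda/n$, and *light* otherwise. Light frequencies are discarded.

Let $Z$ be a maximal set of heavy frequencies with pairwise distances greater than $2Q$. Their balls of radius $Q$ are disjoint, so $|Z|\le n$. Every heavy frequency is within $2Q$ of $Z$. By Lemma 3, we can therefore partition the heavy frequencies into groups

$$\mathcal A_c\subset\mathcal B(c,4r_j),\qquad c\in Y_j,\quad1\le j\le N.$$

At scale $j$, draw $S$ with $s=s_j=1/(48r_j^2)$. Let $\widetilde f^S$ and $\kappa_j$ be given by Lemma 2 for the examples in $S$, using as prior the posterior given the examples outside $S$. Define

$$g_c^S(x)=w(x)\sum_{a\in\mathcal A_c}\nu_a(x)\chi_{a-c}^S(y),\qquad\widehat T_j=\mathbb E_S\sum_{c\in Y_j}\chi_c(y)\langle g_c^S,\widetilde f^S\rangle.\tag{6}$$

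The estimator for the given prior is

$$\tfrac12-\tfrac12\operatorname{Re}\sum_{j=1}^N\widehat T_j.\tag{7}$$

### 3.2 Accuracy

Analyzing Eq. (7) and then eliminating the prior gives the main result.

**Theorem 4** *For all known densities with $W<\infty$, every $0<\eta\le1/2$, and every linear learning method, there is an estimator $\widehat J\in[0,1]$ such that*

$$\sup_{f\in\mathcal F_\eta}\mathbb E(\widehat J-J)^2\le R_n:=\frac Wn\exp\Big(C\sqrt{\log n\cdot\log(\eta^{-1}\log n)}\Big).$$

We have $R_n=Wn^{-1+o(1)}$ for fixed $\eta$, and more generally whenever $\eta=n^{-o(1)}$. For such $\eta$ and bounded $W$, Eq. (3) gives $B_y=\mathcal O_p(n^{-1/2+o(1)})$. The bias exponent of [14] therefore carries over to the misclassification rate, with no restriction on $p$.

### 3.3 Effectiveness in Model Comparison

Consider $K$ linear methods fitted to the same sample, such as weighted least squares with $K$ values of the tuning parameter. Let $\widehat m$ minimize the estimates $\widehat J_m$ of Theorem 4. Since $J_{\widehat m}-\min_mJ_m\le2\max_m|\widehat J_m-J_m|$, we obtain the following.

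**Corollary 5** *For every $f\in\mathcal F_\eta$,*

$$\mathbb E\Big[J_{\widehat m}-\min_{m\le K}J_m\Big]\le2\sqrt{KR_n}.$$

The minimum is inside the expectation. The comparison is thus with the best model for the realized sample, the benchmark called OPT in [14].

### 3.4 Relation to Other Methods

The leave-one-out bounds in [5, 6] need neither known densities nor label noise, and their estimators are explicit. They apply to particular stable rules. High-dimensional error estimates such as [3] use Gaussian designs and convex objectives. We know of no published bound of the order in Theorem 4 that covers all methods (1).

Several ingredients have precedents. Chen, Valiant, and Valiant [4] use least favorable covariances to estimate linear functionals of worst-case data under a known sampling process. Lemma 2 combines that viewpoint with the regularized covariance comparison used in kernel quadrature [2]. The maximal-subset argument in Lemma 1 comes from inverse Littlewood–Offord theory [15]. Lemma 3 is a ball-growing argument in the spirit of [1]. The main new step is the frequency-localized validation (6), together with its orthogonality analysis.

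### 3.5 When the Noise Is Not Bounded Below

The noise condition may fail on a small set.

**Corollary 6** *Let $|f|\le1$, and suppose $\{|f|>1-2\eta\}$ has probability $\delta$ under $p_x$. The estimator of Theorem 4 satisfies*

$$\mathbb E(\widehat J-J)^2\le2R_n+(n+W)\delta.$$

Indeed, clip $f$ to $\mathcal F_\eta$. The two samples can be coupled to agree with probability at least $1-n\delta$. By the Cauchy–Schwarz inequality, clipping changes the error of any classifier by at most $\sqrt{W\delta}/2$.

For example, suppose the log-odds have sub-Gaussian tails under $p_x$, with fixed constants. Then $\log(1/\eta)$ of order $\sqrt{\log n}$ gives $\delta\le n^{-2}$, and the bound remains $Wn^{-1+o(1)}$.

## 4 Examples and Lower Bounds

Throughout this section, $0<\eta\le1/4$. The method $\widehat f=0$ has error $1/2$, so the bounds also apply to estimating the *difference* of two errors. They cannot be avoided by dropping a model-independent constant.

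### 4.1 Optimality of the Exponent

The first bound holds even for the bias alone, with no restriction on variance.

**Theorem 7** *For every $1\le W_0\le n$, there are densities with $W\le W_0$ and a linear method with one basis function such that every estimator satisfies*

$$\sup_{f\in\mathcal F_\eta}\mathbb EB_y^2\ge\frac{W_0}{384n}.$$

Hence, for fixed $\eta$, the worst-case minimax mean squared error over linear methods and densities with $W\le W_0$ is $W_0n^{-1+o(1)}$. The same holds for the mean squared input-dependent bias.

### 4.2 Exact Unbiasedness

The estimator of [14] is exactly unbiased in realizable cases. For the misclassification rate, this property is incompatible with the rate of Theorem 4 already in the simplest model.

**Theorem 8** *Fit a constant by least squares, so that $\widehat f=n^{-1}\sum_iy_i$. Fix $\mathcal X$, and require $B_y=0$ for every constant target $f\equiv\theta\in[-1/2,1/2]$. If $n$ is odd, no estimator meets this requirement. If $n$ is even, every estimator that meets it satisfies, at $f=0$,*

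$$\mathbb E[(\widehat J-J)^2\mid\mathcal X]\ge\frac1{4\sqrt{2n}}.$$

The majority rule is the classical bad example for leave-one-out estimation [5, 11]. The theorem extends that obstruction to all unbiased estimators by a completeness argument.

### 4.3 Non-Linear Learning

Label noise and known densities do not by themselves give the rate of Theorem 4.

**Theorem 9** *There are densities $p_x=p_t$ and, for each $n$, a non-linear learning method such that every estimator satisfies*

$$\sup_{f\in\mathcal F_\eta}\mathbb E(\widehat J-J)^2\ge\frac1{C\sqrt n}.$$

The construction is a noisy relative of the parity and coding examples in [7, 8, 9].

## 5 Conclusions and Discussion

With known densities and label noise bounded below, the misclassification rate of every linear method can be estimated at nearly the root-$n$ rate. The exponent is optimal in the worst case. It is lost if we require exact unbiasedness or allow arbitrary methods.

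We have not determined whether the factor $n^{o(1)}$ can be made polylogarithmic, or whether the estimator can be computed efficiently.

Noiseless labels are also outside our result, and they require a different proof. Our argument uses linearity only through Lemma 1, and such an expansion is insufficient without noise. To see this, let the target be a uniformly random parity on $\mathbb F_2^{n+1}$, with uniform inputs. With probability at least $1/2$, the inputs are linearly independent and exactly two parities fit the sample. A learner that selects one by an $\mathbb F_2$-linear right inverse makes each prediction a product of labels, which has an expansion with $\Lambda=1$. Yet given the sample, its error is equally likely to be $0$ or $1/2$.

## A Proof of Lemma 1

Write $t(y)=k^\top y$ and $q=\lceil\eta^{-1}\log n\rceil$. For an index set $I$, define

$$\operatorname{gap}(I)=\min\Big\{\Big|\sum_{i\in I}\varepsilon_ik_i\Big|:\ \varepsilon\in\{-1,0,1\}^I,\ \varepsilon\ne0\Big\},$$

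with $\operatorname{gap}(\emptyset)=\infty$. Let $\beta$ be the largest gap of a set of size $q$, or zero if $q>n$.

Suppose $\beta>0$, and condition on the labels outside a set attaining $\beta$. Different assignments of the remaining $q$ labels give values of $t$ at least $2\beta$ apart. At most one lies in $(-\beta,\beta)$, so

$$\mathbb P(|t|<\beta)\le(1-\eta)^q\le1/n.\tag{8}$$

The bound $1/n$ is trivial when $\beta=0$.

We now count the dyadic scales

$$\mathcal E=\{\lfloor\log_2|t(y)|\rfloor:\ y\in\{-1,1\}^n,\ t(y)\ne0,\ |t(y)|\ge\beta\}.$$

Values with $|t|<2n\beta$ contribute at most $\log_2(2n)+2$ scales.

For the other values, choose $I$ maximal under inclusion subject to $\operatorname{gap}(I)>\beta$. Passing to a subset cannot decrease the gap, so $|I|<q$. By maximality, every $k_j$ is within $\beta$ of a $\{-1,0,1\}$-combination of $(k_i)_{i\in I}$. Hence each $t(y)$ is within $n\beta$ of a number

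$$\tau(y)=\sum_{i\in I}z_ik_i,\qquad z_i\in\mathbb Z,\quad|z_i|\le n.$$

If $|t|\ge2n\beta$, then $|t|/2\le|\tau|\le3|t|/2$.

List the scales of these values in decreasing order, keep every fourth, and choose one value at each retained scale. This gives $\tau_1,\dots,\tau_m$, all nonzero, with $|\tau_l|>2|\tau_{l+1}|$. Their $2^m$ subset sums are distinct. Each sum is an integer combination of $(k_i)_{i\in I}$ with coefficients bounded by $mn$. Thus $2^m\le(2mn+1)^q$, which gives $m\le Cq\log(qn)\le Cq^2$. Consequently $|\mathcal E|\le Cq^2$.

Let $\psi$ be the odd function which, on $[0,\infty)$, vanishes outside $[1/2,2]$ and linearly interpolates $\psi(1/2)=0$, $\psi(1)=1$, $\psi(2)=0$. Then $\sum_{j\in\mathbb Z}\psi(2^{-j}t)=\operatorname{sgn}t$. Define

$$h(y)=\sum_{j\in\mathcal E\cup(\mathcal E+1)}\psi(2^{-j}t(y)).$$

We have $h=\operatorname{sgn}t$ when $|t|\ge\beta$, and $|h-\operatorname{sgn}t|\le1$ always. Eq. (8) gives the error bound.

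The Fourier transform of $\psi$ is bounded and $\mathcal O(\omega^{-2})$, hence integrable. So $h$ is an integral of the functions $\chi_{\omega k}$ against a complex measure of total variation at most $Cq^2\le\Lambda$. The set $\{\alpha\chi_a:|\alpha|\le1,\ a\in\mathbb R^n\}$ is compact in $\mathbb C^{2^n}$, so its convex hull is closed and contains $h/\Lambda$. This gives a finite expansion. (Q.E.D.)

## B Proof of Lemma 2

Let the prior put weight $\pi_l>0$ on $f_l$. Define $u(x)=(\sqrt{\pi_l}f_l(x))_l$. When $f=f_l$, let $\zeta$ be the $l$-th coordinate vector divided by $\sqrt{\pi_l}$. Then

$$|u(x)|\le1,\qquad f(x)=u(x)^\top\zeta,\qquad\mathbb E\zeta\zeta^\top=I.$$

Put $u_j=u(x_j)$, $G=\sum_ju_ju_j^\top$, and $\Sigma=\int uu^\top p_x\,dx$. Define

$$\widehat\zeta=(I+G)^{-1}\sum_ju_jy_j,\qquad\widetilde f(x)=u(x)^\top\widehat\zeta.$$

The map $y\mapsto\widehat\zeta$ has operator norm at most $1/2$, so $\|\widetilde f\|\le\sqrt n$. Let $\kappa$ be the least number with $\Sigma\preceq\kappa(I+G)$. Since $\operatorname{tr}\Sigma\le1$, we have $\kappa\le1$.

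Given $f$ and the inputs, the variables $\epsilon_j=y_j-f(x_j)$ are independent and centered, with variance at most one. Therefore

$$\zeta-\widehat\zeta=(I+G)^{-1}\Big(\zeta-\sum_ju_j\epsilon_j\Big)$$

has second-moment matrix at most $(I+G)^{-1}$, given the inputs. For real $g$, the vector $v=\int gup_x\,dx$ satisfies $vv^\top\preceq\|g\|^2\Sigma\preceq\kappa\|g\|^2(I+G)$. The conditional squared error is thus at most $v^\top(I+G)^{-1}v\le\kappa\|g\|^2$. For complex $g$, add the bounds for the real and imaginary parts.

It remains to bound $\mathbb E\kappa$. If $m\le20\log n$, the bound $\kappa\le1$ suffices. Otherwise put $\lambda=20(\log n)/m<1$.

We use the following inequality [10, proof of Theorem 3.1, Eq. (3.9)]. Let $A_j$ be independent centered symmetric matrices with $\|A_j\|_{\rm op}\le U$, and let $V=\sum_j\mathbb EA_j^2$ satisfy $\|V\|_{\rm op}\le\sigma^2$. If $t>0$ and $t^2\ge\sigma^2+Ut/3$, then

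$$\mathbb P\Big(\Big\|\sum_jA_j\Big\|_{\rm op}>t\Big)\le\frac{14\operatorname{tr}V}{\sigma^2}\exp\Big(-\frac{t^2/2}{\sigma^2+Ut/3}\Big).$$

Take $v_j=(\Sigma+\lambda I)^{-1/2}u_j$, $H=\mathbb Ev_jv_j^\top$, and $A_j=H-v_jv_j^\top$. Then

$$|v_j|^2\le1/\lambda,\qquad H\preceq I,\qquad\operatorname{tr}H\le1/\lambda,\qquad\mathbb EA_j^2\preceq H/\lambda.$$

We may therefore use $U=1/\lambda$, $\sigma^2=m/\lambda$, and $t=m/2$. The failure probability is at most $14\lambda^{-1}e^{-m\lambda/10}\le1/n$. Outside the failure event,

$$G\succeq m\Sigma-\tfrac m2(\Sigma+\lambda I),\qquad\text{so}\qquad\Sigma\preceq\lambda I+\tfrac2mG\preceq\lambda(I+G).$$

Hence $\mathbb E\kappa\le\lambda+1/n$. (Q.E.D.)

## C Proof of Lemma 3

Let $b_j(z)$ count the points of $Z$ within $r_j$ of $z$. Since $1\le b_j(z)\le n$, some $j\le N$ satisfies $b_{j+1}(z)\le n^{1/N}b_j(z)$. Let $Z_j$ consist of the points whose least such index is $j$. Let $Y_j$ be a maximal subset of $Z_j$ with pairwise distances greater than $2r_j$. Maximality gives the first property.

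Fix $c\in Y_j$. Let $F$ be the set of points of $Y_j$ within $r_{j+1}/3$ of $c$, and let $c_*$ minimize $b_j$ on $F$. The balls of radius $r_j$ centered in $F$ are disjoint. They lie within distance $2r_{j+1}/3+r_j\le r_{j+1}$ of $c_*$. Thus

$$|F|\,b_j(c_*)\le b_{j+1}(c_*)\le n^{1/N}b_j(c_*).$$

(Q.E.D.)

## D Proof of Theorem 4

Fix a finite prior and the inputs $\mathcal X$. Let $\mathbb E'$ denote expectation over $f$, $y$, and $S$, given $\mathcal X$. By Lemma 1 and Jensen's inequality,

$$\mathbb E'|1-2J-T|^2\le1/n.\tag{9}$$

Since $1-f(x_i)^2\ge2\eta$, every real $b$ satisfies

$$\big|\mathbb E'[e^{\mathrm iby_i}\mid f]\big|=\big(1-(1-f(x_i)^2)\sin^2b\big)^{1/2}\le e^{-\eta\sin^2b}.\tag{10}$$

Split Eq. (4) as $T=T_0+\sum_{j=1}^NT_j$. Here $T_0$ contains the light frequencies, and $T_j$ contains the groups with centers in $Y_j$.

*Light frequencies.* We have $|\langle w\nu_a,f\rangle|\le M(a)$. Conditioning on $f$ and applying Eq. (10) to each label gives

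$$\mathbb E'|T_0|^2\le\sum_{a\text{ light}}\sum_{a'}M(a)M(a')e^{-\eta\rho(a,a')^2}\le\Lambda^2\big(n^{-1}+e^{-\eta Q^2}\big)\le\frac{2\Lambda^2}n.\tag{11}$$

*One scale.* Fix $j$. For $a\in\mathcal A_c$ we have $\rho(a,c)\le4r_j$, so Eq. (5) gives $|\chi_{a-c}^S|\le e$. Thus $\sum_{c\in Y_j}|g_c^S(x)|\le e\Lambda w(x)$, and

$$\sum_{c\in Y_j}\|g_c^S\|^2\le e^2\Lambda^2W.\tag{12}$$

Put $\Delta_c=\langle g_c^S,\widetilde f^S-f\rangle$. The identity in Eq. (5) gives

$$\widehat T_j-T_j=\mathbb E_S\sum_{c\in Y_j}\chi_c(y)\Delta_c.$$

By Jensen's inequality,

$$\mathbb E'|\widehat T_j-T_j|^2\le\sum_{c,c'\in Y_j}\Big|\mathbb E'\big[\Delta_c\overline{\Delta_{c'}}\,\chi_{c-c'}(y)\big]\Big|.\tag{13}$$

Call a pair *near* if $\rho(c,c')\le r_{j+1}/3$, and *far* otherwise.

*Near pairs.* Condition on $S$ and the labels outside $S$. Each $g_c^S$ is then fixed, and $f$ follows the posterior used to construct $\widetilde f^S$. Lemma 2 and Eq. (12) yield

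$$\sum_c\mathbb E'|\Delta_c|^2\le e^2\Lambda^2W\,\mathbb E'\kappa_j.$$

Now use $2|\Delta_c\Delta_{c'}|\le|\Delta_c|^2+|\Delta_{c'}|^2$ and the second property in Lemma 3. The near pairs contribute at most

$$e^2n^{1/N}\Lambda^2W\,\mathbb E'\kappa_j.\tag{14}$$

*Far pairs.* Condition on $f$, $S$, and the labels outside $S$. Each $\Delta_c$ is affine in the labels in $S$, and $|\Delta_c|\le2\sqrt n\,\|g_c^S\|$ for all their values. Hence $\Delta_c\overline{\Delta_{c'}}$ has a multilinear expansion of degree at most two, with at most $n^2$ monomials. Every coefficient is a signed average of its values, so has modulus at most $4ne^2\Lambda^2W$.

Write $b=c-c'$. For each monomial, apply Eq. (10) to all labels in $S$ except the at most two that appear in it. The conditional expectation of the monomial times $\chi_b$ has modulus at most

$$e\cdot\exp\Big(-\eta\sum_{i\in S}\sin^2b_i\Big).$$

This bound depends on the conditioning only through $S$. Using $1-e^{-z}\ge z/2$ on $[0,1]$, we get

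$$\mathbb E_S\exp\Big(-\eta\sum_{i\in S}\sin^2b_i\Big)\le e^{-s_j\eta\rho(c,c')^2/2}\le e^{-\eta Q^2/864}=n^{-6}.$$

There are at most $n^2$ pairs. The far pairs therefore contribute at most

$$4e^3\Lambda^2W/n.\tag{15}$$

*Bayes risk.* Combine Eqs. (9), (11), and (13)–(15) by the Cauchy–Schwarz inequality. Given $\mathcal X$, the estimator (7) has squared risk at most

$$CN\Lambda^2W\sum_{j=1}^N\big(n^{-1}+n^{1/N}\mathbb E'\kappa_j\big).\tag{16}$$

The posterior mean $\mathbb E[J\mid\mathcal X,y]$ does at least as well for every $\mathcal X$. It is measurable and takes values in $[0,1]$. Eq. (16) is also measurable, because $\kappa_j$ does not depend on the expansions or groups. We therefore need not choose those objects measurably in $\mathcal X$.

Now average over $\mathcal X$. Given $S$ and the examples outside $S$, the inputs in $S$ are independent with density $p_x$. Lemma 2 gives

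$$\mathbb E\kappa_j\le C\log n\cdot\mathbb E\frac1{|S|+1}\le\frac{C\log n}{s_jn}\le\frac{CQ^{2N}\log n}n.$$

The Bayes risk is thus at most

$$CN^2\Lambda^2n^{1/N}Q^{2N}(\log n)\,W/n.$$

If $\ell>\log n$, the theorem is trivial, because $R_n\ge1$ once its constant is at least one. Otherwise $\ell\le\sqrt{\ell\log n}$. Each of $N$, $\Lambda$, $Q$, and $\log n$ is at most $e^{C\ell}$. Also $N\ell\le2\sqrt{\ell\log n}$ and $n^{1/N}\le e^{\sqrt{\ell\log n}}$. So every finite prior has Bayes risk at most $R_n$.

*Eliminating the prior.* The $[0,1]$-valued estimators form a convex, weakly compact subset of $L^2(p_x^{\otimes n}\times\text{counting measure})$. For each $f$, the risk is convex and norm-continuous on this set, hence weakly lower semicontinuous.

Fix $f_1,\dots,f_m\in\mathcal F_\eta$. The vectors in $\mathbb R^m$ that dominate the risk vector of some estimator form a closed, convex, upward-closed set. If $(R_n,\dots,R_n)$ were outside it, a strictly separating hyperplane would have a nonnegative normal. Normalizing that normal would give a prior with Bayes risk above $R_n$, a contradiction.

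Thus any finitely many of the constraints "the risk at $f$ is at most $R_n$" can be met together. Each constraint defines a weakly closed set, so by compactness one estimator meets them all. (Q.E.D.)

## E Proof of Theorem 7

Let $p_x$ be uniform on $[0,1]$, divided into $2n$ equal cells. Let $p_t$ be uniform on the first $m=\lceil2n/W_0\rceil$ cells. Then $W=2n/m\le W_0$ and $m\le3n/W_0$.

Take $\widehat f\equiv y_1$. Give $f$ independent, equiprobable values $f_l=\pm1/2$ on the cells. Then

$$\mathbb E[J\mid\mathcal X,f]=\frac12-\frac{f(x_1)}{2m}\sum_{l\le m}f_l.$$

Condition on $\mathcal X$ and on the values of $f$ in the occupied cells. This determines $\mathbb E[\widehat J\mid\mathcal X,f]$. The displayed quantity still has variance $m_0/(64m^2)$, where $m_0$ counts the empty cells among the first $m$.

Since $\mathbb Em_0=m(1-1/(2n))^n\ge m/2$, the prior average of $\mathbb EB_y^2$ is at least $1/(128m)\ge W_0/(384n)$. (Q.E.D.)

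## F Proof of Theorem 8

Put $U=1-2\widehat J$ and $P_n(\theta)=\mathbb E_\theta\operatorname{sgn}\sum_iy_i$. Unbiasedness means

$$\mathbb E_\theta U=\theta P_n(\theta),\qquad|\theta|\le1/2.\tag{17}$$

The left side is a polynomial of degree at most $n$. For odd $n$,

$$P_n'(\theta)=n\binom{n-1}{(n-1)/2}\Big(\frac{1-\theta^2}4\Big)^{(n-1)/2}.$$

The right side of Eq. (17) then has degree $n+1$, which is impossible.

For even $n$, we have $\operatorname{sgn}\sum_iy_i=n^{-1}\sum_i\operatorname{sgn}\sum_{j\ne i}y_j$, so $P_n=P_{n-1}$. Hence the leave-one-out statistic

$$U_0=\frac1n\sum_iy_i\operatorname{sgn}\sum_{j\ne i}y_j$$

satisfies Eq. (17). It is a function of the complete sufficient statistic $\sum_iy_i$. Every solution $U$ therefore has $\mathbb E[U\mid\sum_iy_i]=U_0$.

When the sum is zero, $U_0=-1$. At $\theta=0$ we have $J=1/2$, so Jensen's inequality gives

$$\mathbb E_0(\widehat J-J)^2=\tfrac14\mathbb E_0U^2\ge\tfrac14\binom n{n/2}2^{-n}\ge\frac1{4\sqrt{2n}}.$$

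(Q.E.D.)

## G Proof of Theorem 9

Let $r=\lfloor n/4\rfloor$, and choose an integer $D\ge0$ with $\mu=2^{D-n}\binom nr\in[1,2)$. Take $p_x=p_t$ uniform on $[0,1]$. Identify $2^D$ equal cells with $\mathbb F_2^D$, and let $\phi_v(x)=(-1)^{v\cdot x}$ for $v\in\mathbb F_2^D$.

The method outputs the first $\phi_v$ that makes exactly $r$ training errors, and outputs zero if there is none. Let $F$ be the event that there is one.

Under $f=0$, the events that $\phi_v$ makes exactly $r$ errors are pairwise independent. The number that occur has mean $\mu$ and variance at most $\mu$. Hence $\mathbb P_0(F)\ge\mu/(1+\mu)\ge1/2$.

Put prior weight $1/2$ on $f=0$ and $2^{-D-1}$ on each $\phi_v/2$. By Stirling's formula,

$$\gamma:=\mathbb P(\operatorname{Bin}(n,1/4)=r)\ge\frac1{C\sqrt n}.$$

Fix a sample in $F$, with output $\phi_v$, and compare two targets.

- For $f=0$, prior weight times label likelihood is $2^{-n-1}$, and $J=1/2$.
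- For $f=\phi_v/2$, it is $2^{-D-1}\gamma/\binom nr=2^{-n-1}\gamma/\mu$, and $J=1/4$.

Both weights are at least $2^{-n}\gamma/4$. Every value of $\widehat J$ satisfies $(\widehat J-1/2)^2+(\widehat J-1/4)^2\ge1/32$. Summing over labels and integrating over inputs, the Bayes risk is at least $\gamma\,\mathbb P_0(F)/128\ge\gamma/256$. (Q.E.D.)
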